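\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill\IEEEQED\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}

\title{\LARGE\bf A Short Convergence Proof for Gradient-Free Nash Equilibrium
Seeking in N-Cluster Games with Uncoordinated Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits a theorem of Pang and Hu on $N$-cluster games in which only
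cost values can be measured. The theorem states that gradient tracking, run with
Gaussian gradient estimates and one constant step-size per cluster, converges
linearly to a neighborhood of the Nash equilibrium of a strongly monotone game.
We give a short, self-contained proof. Its main step is a deterministic
inequality: whatever is fed to the algorithm in place of the gradients, a single
Lyapunov function obeys a one-step bound of the same form as in centralized
gradient play. Two elementary moment bounds on the estimator then give a scalar
contraction. The proof covers the whole step-size range of the original theorem,
and shows that convergence to a neighborhood needs no restriction on the
heterogeneity of the step-sizes.
\end{abstract}

\section{Introduction}
Networked agents often cooperate within a group while their group competes with
others. The $N$-cluster game \cite{Ye2018} models this situation: each cluster
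solves a distributed optimization problem whose objective depends on the actions
of the remaining clusters. The solution of interest is a Nash equilibrium (NE)
among the clusters.

Discrete-time NE seeking for such games has been studied with exact gradients in
\cite{Meng,Zimmermann,PangFull,Zhou}, and with cost values only in
\cite{PangCoal,Tatarenko}. Pang and Hu \cite{PangHu} extended the gradient-free
method of \cite{PangCoal} to step-sizes that differ between clusters. Their
proof, the only one of this result that we know, uses a system of three error
recursions, as Pu and Nedi\'c \cite{Pu} do in optimization. It passes to a
smoothed game, bounds the spectral radius of a $3\times3$ matrix, solves the
associated linear system, and finally compares the equilibria of the two games.
It takes eight lemmas and fifteen auxiliary constants.

Lyapunov functions offer a shorter route, and one is used in \cite{Zhou} for
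consistency-constrained games. The analyses closest to ours are those of
Alghunaim \cite{Alghunaim} and of Alghunaim, Cai and Sayed
\cite[Sec.~3.1]{ACS} for stochastic optimization. They subtract the current
gradient from the tracker, scale the result by the ratio of the step-size to the
spectral gap, and merge it with the consensus error. This leaves two coupled
mean-square recursions, which are combined in one Lyapunov function. Their
results concern a common objective and unbiased gradients of bounded variance,
so they do not apply to the present problem.

We use the same substitution and scaling. The substitution, and the view of
gradient tracking as a linear system driven by the gradients, appear earlier in
\cite{Han,Bin}. From the perturbed iterate analysis of Mania \textit{et al.}
\cite{Mania} we take the idea of applying monotonicity at the point where the
oracle is queried. We also weight the norm by the inverse step-sizes, a standard
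preconditioning device (see, \textit{e.g.}, \cite{YiPavel}).

\textit{Contributions:} 1) We prove \cite[Theorem~1]{PangHu} from two short
lemmas, both proved here. One concerns only the gradient estimator. The other
concerns only the linear update laws, and involves neither cost functions nor
probability. 2) This separation removes the coupled recursions and the smoothed
game. The tracker is never compared with a true gradient, and no gradient is
evaluated at the averaged iterate. 3) The six step-size conditions of
\cite{PangHu} are replaced by a single weaker one, which does not involve the
heterogeneity.

\textit{Notations:} The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
stand for the Euclidean inner product and norm; for a matrix, $\|\cdot\|$ is the
spectral norm. For positive definite $P$ we put
$\|u\|_P^2\triangleq\langle u,Pu\rangle$. The all-ones vector of $\mathbb{R}^m$
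is $\mathbf{1}_m$, the identity is $I$, and $\E$ is expectation.

\section{Problem Statement}

\subsection{Problem Formulation}
The setting is that of \cite{PangHu}. Cluster
$i\in\mathcal{N}\triangleq\{1,\ldots,N\}$ has agents
$\mathcal{V}^i\triangleq\{1,\ldots,n_i\}$. Put $n\triangleq\sum_in_i$ and
$n_s\triangleq\sum_in_i^2$. Agent $j$ of cluster $i$ chooses
$x^i_j\in\mathbb{R}$ and has a local cost $f^i_j:\mathbb{R}^n\to\mathbb{R}$. The
joint action is written $\bx=(\bx^i,\bx^{-i})$, where
$\bx^i\in\mathbb{R}^{n_i}$ is the part belonging to cluster $i$. The cost of
that cluster is $f^i\triangleq\frac1{n_i}\sum_jf^i_j$.

\begin{Definition}
A point $\bx^*$ is an NE if, for each $i\in\mathcal{N}$, the vector $\bx^{i*}$
minimizes $f^i(\cdot,\bx^{-i*})$ over $\mathbb{R}^{n_i}$.
\end{Definition}

Cluster $i$ communicates over a digraph with a nonnegative weighted adjacency
matrix $\mathcal{A}^i=[a^i_{jk}]$ whose diagonal is positive.

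\begin{Assumption}\label{as:graph}
Each digraph is strongly connected, and each $\mathcal{A}^i$ is doubly
stochastic.
\end{Assumption}

Then $\mathcal{A}^{i\top}\mathcal{A}^i$ is positive semidefinite, doubly
stochastic and irreducible. Its largest eigenvalue, $1$, is simple by the
Perron--Frobenius theorem, which gives the standard fact
\[
\bar\sigma\triangleq\max_i\Big\|\mathcal{A}^i-\frac1{n_i}\mathbf{1}_{n_i}
\mathbf{1}_{n_i}^\top\Big\|<1 .
\]
We write $\delta\triangleq1-\bar\sigma\in(0,1]$ for the spectral gap.

\begin{Assumption}\label{as:cost}
Each $f^i_j$ is convex in $\bx^i$ and differentiable on $\mathbb{R}^n$, with an
$L$-Lipschitz gradient.
\end{Assumption}

\begin{Assumption}\label{as:mono}
There is $\chi>0$ such that the game mapping
$\Phi\triangleq(\nabla_{\bx^i}f^i)_{i\in\mathcal{N}}$ satisfies
$\langle\Phi(\bx)-\Phi(\bx'),\bx-\bx'\rangle\geq\chi\|\bx-\bx'\|^2$ for all
$\bx,\bx'\in\mathbb{R}^n$.
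\end{Assumption}

\begin{Remark}
By convexity, the NE are the zeros of $\Phi$. There is exactly one, $\bx^*$,
because $\bx\mapsto\bx-\tau\Phi(\bx)$ is a contraction for small $\tau>0$. Also
$\chi\leq L$, as one sees by letting $\bx$ and $\bx'$ differ in a single
coordinate in Assumption~\ref{as:mono}.
\end{Remark}

\subsection{Preliminaries}
Fix a smoothing parameter $\mu>0$. Let $\zeta$ be a standard Gaussian vector in
$\mathbb{R}^n$, and let $[\zeta]^i_k$ be its coordinate in the position of
$x^i_k$. For $j,k\in\mathcal{V}^i$, the oracle of Nesterov and Spokoiny
\cite{Nesterov} is
\begin{equation}\label{eq:oracle}
g^i_{jk}(\bx,\zeta)\triangleq
\frac{f^i_j(\bx+\mu\zeta)-f^i_j(\bx)}{\mu}\,[\zeta]^i_k .
\end{equation}
We treat it as a biased estimate of a partial derivative of $f^i_j$ itself. The
following bounds are coordinatewise versions of estimates in \cite{Nesterov}.
Put
\[
b\triangleq\tfrac12(n+3)L\mu,\qquad
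B\triangleq b+\sqrt3\max_{i,j}\|\nabla f^i_j(\bx^*)\| .
\]

\begin{Lemma}\label{lem:oracle}
Under Assumptions~\ref{as:cost} and \ref{as:mono}, for every
$\bx\in\mathbb{R}^n$,
\begin{enumerate}
\item $|\E[g^i_{jk}(\bx,\zeta)]-\nabla_{x^i_k}f^i_j(\bx)|\leq b$,
\item $\E[g^i_{jk}(\bx,\zeta)^2]\leq4L^2\|\bx-\bx^*\|^2+4B^2$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Let $v=\nabla f^i_j(\bx)$, and let $\ell$ be the position of $x^i_k$ in $\bx$.
Since the gradient is $L$-Lipschitz,
$g^i_{jk}=\langle v,\zeta\rangle\zeta_\ell+r\zeta_\ell$ with
$|r|\leq\frac12L\mu\|\zeta\|^2$. The Gaussian moments give
\begin{gather*}
\E[\langle v,\zeta\rangle\zeta_\ell]=v_\ell,\qquad
\E[\langle v,\zeta\rangle^2\zeta_\ell^2]=\|v\|^2+2v_\ell^2\leq3\|v\|^2,\\
\E[r^2\zeta_\ell^2]\leq\frac{L^2\mu^2}{4n}\E[\|\zeta\|^6]
=\frac{L^2\mu^2}4(n+2)(n+4)\leq b^2 .
\end{gather*}
Part 1) follows. By Minkowski's inequality,
$\E[(g^i_{jk})^2]^{1/2}\leq\sqrt3\|v\|+b\leq\sqrt3L\|\bx-\bx^*\|+B$.
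Part 2) now follows from $(p+q)^2\leq\frac43p^2+4q^2$.
\end{Proof}

\section{NE Seeking Algorithm for N-Cluster Games}

\subsection{Algorithm}
At time $t$, agent $j$ of cluster $i$ draws a standard Gaussian vector
$\zeta^i_{j,t}$, independent of all earlier draws, and computes
$g^i_{jk,t}\triangleq g^i_{jk}(\bx_t,\zeta^i_{j,t})$ for $k\in\mathcal{V}^i$.
With a step-size $\alpha^i>0$ for cluster $i$, the algorithm of \cite{PangHu} is
\begin{subequations}\label{eq:alg}
\begin{align}
y^i_{jk,t+1}&=\sum_{l=1}^{n_i}a^i_{jl}y^i_{lk,t}-\alpha^i\varphi^i_{jk,t},
\label{eq:y}\\
x^i_{j,t+1}&=y^i_{jj,t+1},\label{eq:x}\\
\varphi^i_{jk,t+1}&=\sum_{l=1}^{n_i}a^i_{jl}\varphi^i_{lk,t}
+g^i_{jk,t+1}-g^i_{jk,t}.\label{eq:phi}
\end{align}
\end{subequations}
It starts from any real numbers $x^i_{j,0}$, $y^i_{jk,0}$ and from
$\varphi^i_{jk,0}=g^i_{jk,0}$.

Let $\amax$ and $\amin$ be the largest and smallest step-sizes, and let
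$\kappa\triangleq\amax/\amin$. The heterogeneity measure of \cite{PangHu} is
\[
\epsilon_\alpha\triangleq\frac1{\sqrt n\,\bar\alpha}
\Big(\sum_in_i(\alpha^i-\bar\alpha)^2\Big)^{1/2},
\qquad\text{where }\bar\alpha\triangleq\frac1n\sum_in_i\alpha^i .
\]

\subsection{Main Results}
We state an explicit bound first, and then the theorem of Pang and Hu as a
special case. The proofs are in Secs.~\ref{sec:thm} and \ref{sec:cor}.

\begin{Theorem}\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:mono} hold, and let
\begin{equation}\label{eq:step}
\amax\leq\frac{\delta^2\chi}{43\,n_sL^2}.
\end{equation}
Then there is a finite $C$, independent of $t$, such that the iterates of
\eqref{eq:alg} satisfy, for all $t\geq1$,
\begin{equation}\label{eq:main}
\E[\|\bx_t-\bx^*\|^2]\leq C\Big(1-\frac{\chi\amin}8\Big)^{t-1}
+\frac{24\kappa}{\delta\chi}R,\qquad
R\triangleq\frac{64n_sB^2}{\delta^2}\amax+\frac{4n}\chi b^2 .
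\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor}
(\cite[Theorem~1]{PangHu}) Let Assumptions~\ref{as:graph}--\ref{as:mono} hold,
and let
\[
\epsilon_\alpha<\frac\chi{2\sqrt nL},\qquad
0<\amax<\min\Big\{\alpha_1,\alpha_2,\alpha_3,
\frac1{\chi-2\sqrt nL\epsilon_\alpha},1\Big\},
\]
with $\alpha_1,\alpha_2,\alpha_3$ as in \cite[Sec.~IV-B]{PangHu}. Then $\bx_t$
converges linearly in mean square to a neighborhood of $\bx^*$, and
\[
\limsup_{t\to\infty}\E[\|\bx_t-\bx^*\|^2]\leq
\mathcal{O}(\amax)+\mathcal{O}(\mu).
\]
\end{Corollary}

\begin{Remark}
The constant $\alpha_1$ is recalled in Sec.~\ref{sec:cor}; the other four bounds
on $\amax$ are not used. The $\mathcal{O}$-notation refers to small parameters,
say $\mu\leq1$. Our implied constants depend only on the game and the graphs.
The second term is in fact $\mathcal{O}(\mu^2)$, as can also be read from the
proof in \cite{PangHu}.
\end{Remark}

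\begin{Remark}
The constants in \eqref{eq:main} are not optimized. In particular, the
coefficient of $\amax$ depends on $\delta$, whereas coupled recursions can move
the network dependence into higher-order terms \cite{Pu,ACS}. That refinement is
not part of the statement of \cite[Theorem~1]{PangHu}.
\end{Remark}

\section{Convergence Analysis}
Collect the variables indexed by $(i,j,k)$ into arrays
$\by_t,\bm\varphi_t,\bg_t\in\mathbb{R}^{n_s}$. For any such array $\bv$, define
its average $\bar\bv\in\mathbb{R}^n$, its deviation $\hat\bv$, and the mixed
array $A\bv$ by
\[
\bar v^i_k\triangleq\frac1{n_i}\sum_jv^i_{jk},\qquad
\hat v^i_{jk}\triangleq v^i_{jk}-\bar v^i_k,\qquad
(A\bv)^i_{jk}\triangleq\sum_la^i_{jl}v^i_{lk}.
\]
By double stochasticity, $A\bv$ has average $\bar\bv$ and deviation $A\hat\bv$.
The definition of $\delta$ and Pythagoras' theorem give
\begin{equation}\label{eq:facts}
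\|A\hat\bv\|\leq(1-\delta)\|\hat\bv\|,\qquad
\|\bar\bv\|^2+\|\hat\bv\|^2\leq\|\bv\|^2 .
\end{equation}
Let $D$ multiply the entries of cluster $i$ by $\alpha^i$, both in
$\mathbb{R}^n$ and in $\mathbb{R}^{n_s}$.

Put $\bz_t\triangleq\bm\varphi_t-\bg_t$. Then $\bz_0=0$, and \eqref{eq:phi}
becomes
\begin{equation}\label{eq:z}
\bz_{t+1}=A\bz_t+(A-I)\hat\bg_t .
\end{equation}
Hence $\bar\bz_t=0$ and $\hat\bz_t=\bz_t$ for all $t$, and \eqref{eq:y} splits
into
\begin{equation}\label{eq:split}
\bar\by_{t+1}=\bar\by_t-D\bar\bg_t,\qquad
\hat\by_{t+1}=A\hat\by_t-D(\bz_t+\hat\bg_t).
\end{equation}

\subsection{Auxiliary Analysis}
Define the disagreement $e_t$, the Lyapunov function $V_t$ and a constant
$\lambda$ by
\[
e_t\triangleq\|\hat\by_t\|+\frac{2\amax}\delta\|\bz_t\|,\qquad
V_t\triangleq\|\bar\by_t-\bx^*\|_{D^{-1}}^2+\frac\delta{2\amax}e_t^2,\qquad
\lambda\triangleq\frac{8\amax}{\delta^2}.
\]
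For $t\geq1$, by \eqref{eq:x}, the entries of $\bx_t-\bar\by_t$ are the entries
$\hat y^i_{kk,t}$ of $\hat\by_t$. Therefore
\begin{equation}\label{eq:close}
\|\bx_t-\bar\by_t\|\leq e_t .
\end{equation}
The next lemma is deterministic, and does not use the form of the oracle.

\begin{Lemma}\label{lem:key}
Under Assumption~\ref{as:graph}, for any sequence of arrays $\bg_t$ in
\eqref{eq:alg} and all $t\geq1$,
\[
V_{t+1}\leq V_t-2\langle\bx_t-\bx^*,\bar\bg_t\rangle+2\lambda\|\bg_t\|^2
-\frac{e_t^2}\lambda .
\]
\end{Lemma}
\begin{Proof}
By \eqref{eq:facts}--\eqref{eq:split} and the triangle inequality,
\begin{align*}
e_{t+1}&\leq(1-\delta)\|\hat\by_t\|+\amax(\|\bz_t\|+\|\hat\bg_t\|)
+\frac{2\amax}\delta\big[(1-\delta)\|\bz_t\|+(2-\delta)\|\hat\bg_t\|\big]\\
&\leq\Big(1-\frac\delta2\Big)e_t+\frac\delta2\,\lambda\|\hat\bg_t\| .
\end{align*}
The last line is a convex combination, so
$e_{t+1}^2\leq(1-\frac\delta2)e_t^2+\frac\delta2\lambda^2\|\hat\bg_t\|^2$.
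Multiplying by $\frac\delta{2\amax}=\frac4{\delta\lambda}$ gives
\begin{equation}\label{eq:dev}
\frac\delta{2\amax}(e_{t+1}^2-e_t^2)\leq-\frac{2e_t^2}\lambda
+2\lambda\|\hat\bg_t\|^2 .
\end{equation}
For the average, the weight $D^{-1}$ cancels the step-sizes in the cross term.
Using \eqref{eq:split}, then \eqref{eq:close}, and then
$2e_t\|\bar\bg_t\|\leq e_t^2/\lambda+\lambda\|\bar\bg_t\|^2$ with
$\amax\leq\lambda$, we get
\begin{align}
\|\bar\by_{t+1}-\bx^*\|_{D^{-1}}^2-\|\bar\by_t-\bx^*\|_{D^{-1}}^2
&=-2\langle\bar\by_t-\bx^*,\bar\bg_t\rangle+\|\bar\bg_t\|_D^2\nonumber\\
&\leq-2\langle\bx_t-\bx^*,\bar\bg_t\rangle+2e_t\|\bar\bg_t\|
+\amax\|\bar\bg_t\|^2\nonumber\\
&\leq-2\langle\bx_t-\bx^*,\bar\bg_t\rangle+\frac{e_t^2}\lambda
+2\lambda\|\bar\bg_t\|^2 .\label{eq:avg}
\end{align}
Add \eqref{eq:dev} and \eqref{eq:avg}, and apply the second inequality of
\eqref{eq:facts}.
\end{Proof}

\subsection{Proof of Theorem~\ref{thm}}\label{sec:thm}
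Let $t\geq1$ and $d_t\triangleq\|\bx_t-\bx^*\|$. Write $\E_t$ for expectation
conditional on the draws made before time $t$. By \eqref{eq:z} and
\eqref{eq:split}, these draws determine $\bx_t$, $e_t$ and $V_t$. All iterates
are square integrable, by Lemma~\ref{lem:oracle}-2) and induction.

By Lemma~\ref{lem:oracle}-1), $\|\E_t[\bar\bg_t]-\Phi(\bx_t)\|\leq\sqrt n\,b$.
As $\Phi(\bx^*)=0$, Assumption~\ref{as:mono} and Lemma~\ref{lem:oracle}-2) give
\[
\E_t[\langle\bx_t-\bx^*,\bar\bg_t\rangle]\geq\chi d_t^2-\sqrt n\,b\,d_t,\qquad
\E_t[\|\bg_t\|^2]\leq4n_s(L^2d_t^2+B^2).
\]
Condition \eqref{eq:step} gives
$8\lambda n_sL^2\leq\frac{64}{43}\chi\leq\frac32\chi$, and hence
$1/\lambda\geq\chi$ because $\chi\leq L$. Lemma~\ref{lem:key} therefore yields
\begin{align}
\E_t[V_{t+1}]&\leq V_t-\frac\chi2d_t^2+2\sqrt n\,b\,d_t+8\lambda n_sB^2
-\chi e_t^2\nonumber\\
&\leq V_t-\frac\chi4(d_t^2+4e_t^2)+R,\label{eq:drift}
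\end{align}
where the second line uses
$2\sqrt n\,b\,d_t\leq\frac\chi4d_t^2+\frac{4n}\chi b^2$.

It remains to compare $V_t$ with $d_t$. By \eqref{eq:close} and the
Cauchy--Schwarz inequality,
\begin{gather}
\amin V_t\leq(d_t+e_t)^2+\tfrac12e_t^2\leq2(d_t^2+4e_t^2),\label{eq:up}\\
d_t^2\leq(\|\bar\by_t-\bx^*\|+e_t)^2\leq\Big(\amax+\frac{2\amax}\delta\Big)V_t
\leq\frac{3\amax}\delta V_t .\label{eq:low}
\end{gather}
From \eqref{eq:drift} and \eqref{eq:up} we obtain the scalar recursion
\[
\E[V_{t+1}]\leq\Big(1-\frac{\chi\amin}8\Big)\E[V_t]+R .
\]
Its factor lies in $(0,1)$, since $\chi\amin\leq1/43$. Iterating gives
$\E[V_t]\leq(1-\chi\amin/8)^{t-1}\E[V_1]+8R/(\chi\amin)$. By \eqref{eq:low},
this proves \eqref{eq:main} with $C=3\amax\E[V_1]/\delta$.\hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor}}\label{sec:cor}
We check that the hypotheses imply \eqref{eq:step} and $\kappa<3$. In
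\cite{PangHu},
\[
\alpha_1^2=\frac{m_1^2m_6}
{4nm_3m_4m_{10}+m_1m_2(m_6+2nm_4)+2m_3m_6(m_7+m_8)},
\]
where $m_2,m_7,m_8$ are positive,
$m_6=\chi-2\sqrt nL\epsilon_\alpha\in(0,\chi]$, and
\[
m_1=\frac{1-\bar\sigma^2}2,\quad m_3=2\varsigma,\quad
m_4=\frac{n^2L^2}\chi,\quad m_{10}=48(n+4)n_s\varsigma L^2,\quad
\varsigma=\frac{1+\bar\sigma^2}{1-\bar\sigma^2}.
\]
Keep only the first term of the denominator. Since
$m_1/\varsigma=\delta^2\frac{(1+\bar\sigma)^2}{2(1+\bar\sigma^2)}\leq\delta^2$
and $n^3(n+4)\geq5n^2\geq5n_s$,
\[
\alpha_1^2\leq\frac{(m_1/\varsigma)^2\chi^2}{384\,n^3(n+4)n_sL^4}
\leq\frac{\delta^4\chi^2}{1920\,n_s^2L^4}.
\]
As $1920>43^2$, the condition $\amax<\alpha_1$ implies \eqref{eq:step}.

Next, for every $i$,
\[
|\alpha^i-\bar\alpha|\leq\sqrt n\,\epsilon_\alpha\bar\alpha
<\frac\chi{2L}\bar\alpha\leq\frac{\bar\alpha}2,
\]
so $\kappa<3$. Theorem~\ref{thm} now gives
\[
\E[\|\bx_t-\bx^*\|^2]\leq C\Big(1-\frac{\chi\amax}{24}\Big)^{t-1}
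+\frac{72}{\delta\chi}R .
\]
For $\mu\leq1$ we have $R=\mathcal{O}(\amax)+\mathcal{O}(\mu^2)$ and
$\mu^2\leq\mu$, which proves the corollary.\hfill\IEEEQED

\section{Conclusions}
The convergence theorem of Pang and Hu follows from one deterministic inequality
for the update laws and two moment bounds for the oracle. The argument needs a
single upper bound on the largest step-size. Unequal step-sizes affect the
guaranteed rate and radius through $\amin$ and $\kappa$, but impose no further
condition for stability. The algorithm is unchanged, and we refer to
\cite[Sec.~V]{PangHu} for numerical simulations.

\end{document}
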